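# A Combinatorial Characterization of Bandit Learning with Changing Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which reward classes can be learned from bandit feedback when the available actions change from round to round. This is the model in which the eluder dimension was introduced. Two combinatorial parameters give the answer. The *spike dimension*, a two-sided relative of the dissimilarity dimension, measures the cost of exploration. The *comparison dimension* measures the cost of learning which actions are better than which. It has a VC form for i.i.d. action sets and a Littlestone form for adversarial ones. A class is learnable exactly when its comparison dimension is finite at every scale. It is learnable with polynomially many samples exactly when both parameters are polynomially bounded. We assume nothing about covering numbers, convexity or the number of actions. For a fixed action set, we obtain a bound that is polynomially optimal among all bounds that cannot decrease when actions are added.

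## 1 Introduction

We consider a learner who is repeatedly offered a *menu* of actions, picks one, and observes a noisy reward. The mean reward is an unknown member of a known class. We look for a combinatorial description of the classes that can be learned, in the way that the VC and Littlestone dimensions describe learnable classification problems.

The eluder dimension of Russo and Van Roy [21] and the dissimilarity dimension of Brukhim, Dudík, Pacchiano and Schapire [3] are steps toward this goal. Combined with a covering number, each gives a sufficient condition for learning. Neither condition is necessary. The authors of [3] later showed that no dimension witnessed by finite patterns characterizes learning over a single fixed action set [4]. The obstruction is that a few extra actions can reveal the optimum while leaving every hard pattern in place.

This obstruction disappears when the environment decides which actions are available, as it does in [21] and in the usual formulations of linear, generalized linear and kernel contextual bandits. We show that this model has a full characterization.

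The main difficulty is that a learnable class need not allow its rewards to be predicted. Its covering numbers can be infinite, so the learner cannot rely on regression. Our learner maintains guesses about the *order* of the rewards, and treats all reward functions that follow a guessed order as one convex set. Taking convex hulls can make exploration much harder in general. We show that it does not do so among functions that share an order.

Our contributions are these:

- **Characterization.** Polynomial learnability is equivalent to polynomial bounds on the spike and comparison dimensions, for both i.i.d. and adversarial menus (Theorem 1). The lower bounds hold for every class.
- **General algorithm, no covering numbers.** One exponential-weights algorithm learns every learnable class. Its regret is $\tilde O(\sqrt T)$ whenever the dimensions grow polylogarithmically with the accuracy (Theorem 6).
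- **The best monotone bound for a fixed action set.** In the setting of [3], we determine the worst query complexity over all subsets of the actions, up to a polynomial (Theorem 8). Any bound witnessed by finite patterns is at least this large.

**Related work.** For a fixed action set, Hanneke and Wang [9] and Chen et al. [5] characterize noisy learnability through the maximin volume. Their upper and lower bounds are exponentially far apart. Adversarial rewards are treated in [10], and without noise learnability can be undecidable [12].

The decision-estimation coefficient [7] gives bounds that differ by an estimation term, which can be infinite. For convex model classes, [5] reduces this gap to a polynomial. The bandit Littlestone dimension handles the special case of multiclass classification [6, 20].

The spike dimension also resembles the star number [11, 8, 16], which counts deviations from a reference function. The spike dimension counts only deviations that create a new best action. To our knowledge, no earlier combinatorial condition is both necessary and sufficient for polynomial learnability of general real-valued classes in our model.

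Our proofs use several known tools. The Turán argument with geometric buckets comes from [3]. The construction of experts follows [17, 2], and sample compression for partial concepts follows [1, 18]. The weight update draws on exploration by optimization [15] and feel-good Thompson sampling [22].

## 2 Setting

Let $\mathcal A$ be a set of actions and $\mathcal F\subseteq[0,1]^{\mathcal A}$ a nonempty class. We take $\mathcal A$ countable only to avoid questions of measurability. Let $\mathcal B$ be a nonempty family of finite nonempty subsets of $\mathcal A$, called *menus*. Their sizes need not be bounded. We assume that **every nonempty subset of a menu is a menu**.

A target $f^*\in\mathcal F$ is fixed and unknown. In round $t$ the learner sees $B_t\in\mathcal B$, chooses $a_t\in B_t$, and observes $r_t\in[0,1]$. The mean of $r_t$ given the past and $a_t$ is $f^*(a_t)$. The regret is
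$$\mathbb E\sum_{t=1}^T\Big(\max_{B_t}f^*-f^*(a_t)\Big).$$

We write $R_{\rm adv}(T)$ for the minimax regret when an adaptive adversary chooses the menus. We write $R_{\rm iid}(T)$ for the minimax regret when they are i.i.d. from an unknown distribution. The sample complexities $T_{\rm adv}(\epsilon)$ and $T_{\rm iid}(\epsilon)$ are the least $T\ge1$ at which the corresponding regret is at most $\epsilon T$.

A problem is *learnable* if its sample complexity is finite for every $\epsilon>0$. A sequence of problems indexed by $n$ is *polynomially learnable* if its sample complexity is at most $\mathrm{poly}(n,1/\epsilon)$.

**Example 1 (Feature-based contextual bandits).** Actions are feature vectors. The menus are all finite sets of them, or all sets of size at most $K$.

**Example 2 (Interactive estimation).** Given alternatives $\mathcal Z$ and an evaluation function $\rho$ as in [3], let $\mathcal A=\mathcal Z$ and $\mathcal F=\{(1+\rho(\cdot\mid z))/2:z\in\mathcal Z\}$. This includes correlational statistical queries. A menu lists the queries currently allowed.

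**Example 3 (Classification).** For a binary class $\mathcal H$ on $\mathcal X$, let $f_h(x,y)=\mathbf 1[h(x)=y]$. The menus are the nonempty subsets of the sets $\{x\}\times\{0,1\}$.

We now define the two parameters. For a function $h$, a menu $B$ with $|B|\ge2$, and $a\in B$, put
$$\mathrm{sp}(h,a,B)=h(a)-\max_{B\setminus a}h-\sqrt{|B|}\,\Big(\max_{B\setminus a}h-\min_{B\setminus a}h\Big).$$
This is positive when $h$ peaks at $a$ and is nearly flat on the rest of $B$.

**Definition 1 (Spike dimension).** The *spike dimension* $s(\epsilon)$ is the largest size of a menu $B$ such that every $a\in B$ has some $f_a\in\mathcal F$ with $\mathrm{sp}(f_a,a,B)\ge\epsilon$. If there is no such menu, $s(\epsilon)=1$.

Every subset of a witness with at least two elements is again a witness. The dissimilarity dimension constrains one triangle of the matrix $(f_a(b))$. Here both triangles are constrained, and each row may have its own base level.

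**Definition 2 (Comparison dimensions).** A *comparison* is a pair $(B^0,B^1)$ of disjoint nonempty sets whose union is a menu. At scale $\epsilon$, a function $f$ *answers* $y\in\{0,1\}$ if
$$\max_{B^y}f\ge\max_{B^{1-y}}f+\epsilon.$$
It may give no answer.

- $v(\epsilon)$ is the largest number of comparisons on which $\mathcal F$ realizes every pattern of answers.
- $\ell(\epsilon)$ is the largest depth of a complete binary tree of comparisons in which the answers along every path are realized by some $f\in\mathcal F$.

All three parameters may be infinite. They are nonincreasing in $\epsilon$, and $v\le\ell$. In Example 3 we have $s\le2$, while $v$ and $\ell$ are the VC and Littlestone dimensions of $\mathcal H$.

**Theorem 1 (Characterization).** *Let $0<\epsilon\le1/8$. Then*
$$T_{\rm iid}(\epsilon/10)\ge\max\Big\{\tfrac18\sqrt{s(\epsilon)},\ \tfrac12v(\epsilon)\Big\},\qquad T_{\rm adv}(\epsilon/10)\ge\max\Big\{\tfrac18\sqrt{s(\epsilon)},\ \tfrac12\ell(\epsilon)\Big\}.$$
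*If $s(\epsilon)<\infty$ and $\delta=\epsilon/(7\sqrt{s(\epsilon)+1})$, then*
$$T_{\rm iid}(11\epsilon)=\tilde O\Big(\frac{s(\epsilon)^{5/2}(1+v(\delta))^3}{\epsilon^2}\Big),\qquad T_{\rm adv}(11\epsilon)=\tilde O\Big(\frac{s(\epsilon)^{5/2}(1+\ell(\delta))^2}{\epsilon^2}\Big),$$
*where $\tilde O$ hides only logarithms of the displayed quantities. Consequently:*

1. *A problem is learnable with i.i.d. menus if and only if $v(\epsilon)<\infty$ for all $\epsilon>0$.*
2. *A sequence of problems is polynomially learnable with i.i.d. menus if and only if $s(\epsilon)$ and $v(\epsilon)$ are at most $\mathrm{poly}(n,1/\epsilon)$.*
3. *Both statements hold for adversarial menus with $\ell$ in place of $v$.*

The bounds follow from Theorems 6 and 7. The qualitative statements also use Lemma 2, which shows that finite $v$ forces finite $s$.

## 3 Algorithms and upper bounds

Throughout this section, fix $T\ge2$ and $0<\epsilon\le1/8$, assume $v(\epsilon)<\infty$, and set
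$$d=s(\epsilon)+1,\qquad \delta=\frac{\epsilon}{7\sqrt d}.$$
Proofs are in Appendix A.

We first remove the dependence on menu size. Let $P(\epsilon)$ be the largest size of a menu $B$ such that every $a\in B$ has some $f_a\in\mathcal F$ with $f_a(a)\ge f_a(b)+\epsilon$ for all $b\in B\setminus a$.

**Lemma 2 (Shortlists).** *We have $s(\epsilon)\le P(\epsilon)<2^{v(\epsilon)+1}$. Whenever $P(\epsilon)$ is finite, every menu $B$ carries a distribution $\mu_B$ such that, for all $f\in\mathcal F$,*
$$\mu_B\{a:f(a)>\max_Bf-\epsilon\}\ge(P(\epsilon)+1)^{-2}.$$

In round $t$ the learner draws $N=\lceil(P(\epsilon)+1)^2\ln T\rceil$ actions from $\mu_{B_t}$. We call the resulting set $C_t$ the *shortlist*. Restricting play to it costs at most $\epsilon+1/T$ per round in expectation. Only $\ln N$ will enter the regret.

Next we describe guesses about order. A *tournament* $\tau$ on a shortlist $C$ orients each pair of its actions. A function $h$ *obeys* $\tau$ if $h(a)\ge h(b)-\delta$ whenever $a\to b$. The tournament is *feasible* if some $f\in\mathcal F$ obeys it. In that case, let $K_\tau\subseteq[0,1]^C$ be the closed convex hull of the restrictions of all such $f$. Every member of $K_\tau$ obeys $\tau$.

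In any tournament, a vertex of largest out-degree reaches every other vertex in at most two steps. Fix such a vertex $a_\tau$. Every $h$ that obeys $\tau$ then satisfies
$$h(a_\tau)\ge\max_Ch-2\delta.\tag{1}$$

**Lemma 3 (Mixing within an order).** *There is no $D\subseteq C$ of size $d$ such that every $a\in D$ has some $m_a\in\bigcup_\tau K_\tau$ with $\mathrm{sp}(m_a,a,D)\ge2\epsilon$.*

The reason is that functions with a common order attain their maxima and minima at nearly the same actions. So $\mathrm{sp}$ is nearly linear on each $K_\tau$.

The next lemma is the main step. It says that guesses which promise a large gain must disagree about the actions they recommend.

**Lemma 4 (Gain forces disagreement).** *Let $\tau$ be a random feasible tournament, and choose any $m_\tau\in K_\tau$ for each of its values. Let $g=\mathbb E\,m_\tau$, let $\tau'$ be an independent copy of $\tau$, and set $V=\mathbb E\,(m_\tau(a_{\tau'})-g(a_{\tau'}))^2$. Then*
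$$\mathbb E\,[m_\tau(a_\tau)-g(a_\tau)]\le8\epsilon+\sqrt{\Gamma V},\qquad\Gamma=c\,d^{5/2}\ln^3(1/\epsilon),$$
*where $c\ge1$ is an absolute constant.*

An *expert* announces a feasible tournament on each shortlist, using only information available to the learner.

> **Algorithm 1: Exponential weights over orders**
>
> **Input:** a finite set $\mathcal E$ of experts, each with initial weight 1, and $\lambda\in(0,1]$.
>
> In each round:
>
> 1. Draw the shortlist. Let $q(\tau)$ be the fraction of the total weight that announces $\tau$. Let $p$ be the law of $a_\tau$ for $\tau\sim q$, and define $u_\tau(h)=h(a_\tau)-\mathbb E_{a\sim p}h(a)$.
> 2. Jointly choose $m_\tau\in K_\tau$ to minimize
> $$\sum_\tau q(\tau)\Big(\|m_\tau-g\|_{L^2(p)}^2-\lambda u_\tau(m_\tau)\Big),\qquad g=\sum_\tau q(\tau)m_\tau .$$
> 3. Play $a\sim p$ and observe $r$.
> 4. Multiply the weight of each expert who announced $\tau$ by $e^{y_\tau/8}$, where
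> $$y_\tau=2\big(m_\tau(a)-g(a)\big)\big(r-m_\tau(a)\big)+\lambda u_\tau(m_\tau).$$

**Proposition 5.** *Run Algorithm 1 for $n\le T$ consecutive rounds. Let $e^*\in\mathcal E$ be a possibly random expert whose announcement in each round is determined by $f^*$ and the history before that round's action. Let $M$ be the expected number of rounds in which $f^*$ disobeys this announcement. If $H\ge\max\{1,\ln|\mathcal E|+M\}$ and $\lambda=\min\{1,4\sqrt{H/(\Gamma n)}\}$, then the regret in these rounds is at most*
$$(10\epsilon+1/T)\,n+4\sqrt{\Gamma nH}.$$

The comparison dimensions supply small sets of experts, which gives the upper bounds.

**Theorem 6 (Regret).** *With $\Lambda=v(\epsilon)+\ln T$,*
$$R_{\rm adv}(T)\le10\epsilon T+O\Big(\sqrt{\Gamma\,(1+\ell(\delta))\,\Lambda\,T}\Big),$$
$$R_{\rm iid}(T)\le10\epsilon T+O\Big(\Lambda\sqrt{\Gamma\,(1+v(\delta))\,T}\Big).$$

If the dimensions are polylogarithmic in $1/\epsilon$, taking $\epsilon=1/T$ gives regret $\tilde O(\sqrt T)$.

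## 4 Lower bounds

Each parameter yields a lower bound for every class, already with Bernoulli rewards.

**Theorem 7 (Lower bounds).** *For every problem and every $\epsilon>0$:*

1. *If $T\le\sqrt{s(\epsilon)}/8$, then $R_{\rm iid}(T)\ge\epsilon T/2$, even when the menu never changes.*
2. *If $T\le v(\epsilon)/2$, then $R_{\rm iid}(T)>\epsilon T/10$.*
3. *If $T\le\ell(\epsilon)/2$, then $R_{\rm adv}(T)>\epsilon T/10$.*

Unlike a label in classification, a reward can carry information about comparisons that have not yet been posed. So simply walking down a Littlestone tree does not force mistakes. Our adversary poses a random half of the comparisons on its path, which dilutes that information. The proof is in Appendix B.

## 5 Fixed action sets and examples

### 5.1 The best monotone bound

We now return to the protocol of [3], in which the menu $B$ never changes. Let $Q(B,\epsilon)$ be the number of queries needed to output an $\epsilon$-optimal action of $B$ with probability $2/3$. Let $Q^*(\epsilon)=\sup_{B\in\mathcal B}Q(B,\epsilon)$.

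**Theorem 8 (Fixed action sets).** *For $0<\epsilon\le1/8$,*
$$1+Q^*(\epsilon/2)=\Omega\big(\sqrt{s(\epsilon)}+\log P(\epsilon)\big),\qquad Q^*(4\epsilon)=\tilde O\Big(\frac{s(\epsilon)^{5/2}\log(2P(\epsilon))}{\epsilon^2}\Big).$$

The proof is in Appendix C. To interpret the theorem, take a finite action set $A$ and let $\mathcal B$ consist of its nonempty subsets. Suppose $U(B,\epsilon)$ is an upper bound on $Q(B,\epsilon)$ that cannot decrease when actions are added to $B$. Then $U(A,\epsilon)\ge Q^*(\epsilon)$.

Bounds built from dimensions with finite witnesses have this property, because a witness survives the addition of actions. So none of them improves on Theorem 8 by more than a polynomial in the bound and $1/\epsilon$, up to a constant factor in the accuracy.

### 5.2 Dimension bounds and comparison with earlier dimensions

Functions at different leaves of a comparison tree are at least $\epsilon$ apart in supremum norm. Hence $\ell(\epsilon)$ is at most the base-2 logarithm of the $\epsilon$-packing number of $\mathcal F$.

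**Both parameters are needed.** The $K$ singleton indicators on $K$ actions have $s=K$ and $\ell\le\log_2K$. Example 3 has $s\le2$ and arbitrarily large comparison dimensions.

**Linear rewards.** Let $f_\theta(a)=\frac12+\frac14\langle\theta,a\rangle$, with $\theta$ and $a$ in the unit ball of $\mathbb R^n$. The packing bound gives $\ell(\epsilon)=O(n\log(1/\epsilon))$.

A rank argument like the one in [3] gives $s\le2n+2$. Given a witness $B$ of size $k$, set $c_a=\max_{B\setminus a}f_a$ and
$$M_{ab}=\frac{f_a(b)-c_a}{f_a(a)-c_a}.$$
This matrix has unit diagonal, and its other entries are at most $1/\sqrt k$ in absolute value. Hence $n+1\ge\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2\ge k/2$.

**Rewards that cannot be predicted.** Give each menu a context $x$ from an infinite set. Replace the constant $\frac12$ above by an arbitrary baseline $b(x)\in[\frac14,\frac34]$, as in semiparametric bandits [14]. At small scales, the eluder dimension and the covering numbers become infinite. Our bounds on $s$ and $\ell$ are unchanged, since both parameters ignore constant shifts within a menu.

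**An exponential separation.** On $\{1,\dots,K\}$, let $f_j(a)$ equal $0$ for $a<j$, equal $1$ for $a=j$, and equal $\frac14$ for $a>j$. Listing the actions in increasing order shows that the eluder and dissimilarity dimensions are at least $K-1$ at every scale below 1.

In contrast, $\ell\le\log_2K$ and $s\le8$. For the second bound, an interior action $a$ of a menu $B$ is the strict maximizer only of $f_a$, and $\mathrm{sp}(f_a,a,B)=(3-\sqrt{|B|})/4$.

## 6 Conclusion

With changing action sets, bandit learning has a combinatorial theory parallel to that of classification. The comparison dimension decides learnability, and together with the spike dimension it decides polynomial learnability.

The characterization has limits. The upper and lower bounds have different exponents, and Theorem 1 evaluates the comparison dimension at a polynomially finer scale in the upper bound. The lower bounds use closure of the menus under subsets, and by [4] some assumption of this kind is unavoidable. Our algorithms are not computationally efficient, and we do not know which oracles would suffice to implement them.

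## A Missing proofs of Section 3

### A.1 Proof of Lemma 2

A witness for $s$ is a witness for $P$. Suppose $P(\epsilon)\ge2^k$, and label $2^k$ actions of a witness by the strings in $\{0,1\}^k$. Let the $i$th comparison split these actions according to their $i$th bit. The answers of $f_a$ spell the label of $a$, so $v(\epsilon)\ge k$. This proves the first claim.

For the second, let $G_f=\{a\in B:f(a)>\max_Bf-\epsilon\}$. There are finitely many such sets. By the minimax theorem, it suffices to find, for each finitely supported distribution of $f$, a distribution $\mu$ with $\mathbb E\,\mu(G_f)\ge k^{-2}$, where $k=P(\epsilon)+1$.

Let $\mu$ be the law of a maximizer $a_f$ of $f$ on $B$, and suppose the inequality fails. Draw $f_1,\dots,f_k$ independently. By a union bound, with positive probability $a_{f_i}\notin G_{f_j}$ for all $i\ne j$. These $k$ actions are then distinct and witness $P(\epsilon)\ge k$, a contradiction. ∎

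### A.2 Proof of Lemma 3

Suppose $D$ exists. Fix $a\in D$, and let $m_a\in K_\tau$. In the tournament that $\tau$ induces on $D\setminus a$, let $b^+$ have largest out-degree and $b^-$ largest in-degree. As in (1), every $h$ that obeys $\tau$ satisfies
$$h(b^+)\ge\max_{D\setminus a}h-2\delta,\qquad h(b^-)\le\min_{D\setminus a}h+2\delta.$$
Consider the linear functional $\phi(h)=h(a)-h(b^+)-\sqrt d\,(h(b^+)-h(b^-))$. For every such $h$,
$$\mathrm{sp}(h,a,D)\le\phi(h)\le\mathrm{sp}(h,a,D)+(2+4\sqrt d)\delta.$$
In particular $\phi(m_a)\ge2\epsilon$. By the definition of $K_\tau$, some $f_a\in\mathcal F$ obeys $\tau$ and has $\phi(f_a)\ge2\epsilon-\delta$. Therefore
$$\mathrm{sp}(f_a,a,D)\ge2\epsilon-7\sqrt d\,\delta=\epsilon.$$
This holds for every $a\in D$, and $D$ is a menu. So $s(\epsilon)\ge d$, a contradiction. ∎

### A.3 Proof of Lemma 4

We use the Motzkin–Straus form of Turán's theorem [19]. If a finite simple graph has no clique of size $d$, then two independent vertices from any distribution are adjacent with probability at most $1-1/(d-1)$.

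Write $m=m_\tau$, $a=a_\tau$ and $u=m(a)-g(a)$. Fix $\Delta\in[8\epsilon,1]$, and let $\pi=\Pr(u\ge\Delta)$. We will prove that
$$V\ge\pi^2\Delta^2/\Gamma_0,\qquad\Gamma_0=O\big(d^{5/2}\ln(1/\epsilon)\big).\tag{2}$$
This suffices, because then
$$\mathbb E\,u\le8\epsilon+\int_{8\epsilon}^1\frac{\sqrt{\Gamma_0V}}{\Delta}\,d\Delta\le8\epsilon+\sqrt{\Gamma_0V}\,\ln(1/\epsilon).$$

Assume $\pi>0$, and let $z$ be a median of $g(a)$ conditional on $u\ge\Delta$.

*Case 1: $\Pr(m(a)<z-\Delta/2)\ge\pi/4$.* On this event, (1) and $2\delta\le\Delta/4$ give $\max_Cm<z-\Delta/4$. Independently, $g(a_{\tau'})\ge z$ with probability at least $\pi/2$. Hence $V\ge\pi^2\Delta^2/128$.

*Case 2: otherwise.* The event
$$E=\{u\ge\Delta,\ g(a)\le z,\ m(a)\ge z-\Delta/2\}$$
has probability at least $\pi/4$. On $E$, put $w=\Delta+z-g(a)\in[\Delta,2]$. Then $u\ge w-3\Delta/2\ge w-3u/2$, so $u\ge2w/5$.

Let $\kappa=1/(40\sqrt d)$ and $w_k=\Delta(1+\kappa)^k$. Split $E$ into buckets according to the interval $[w_k,w_{k+1})$ that contains $w$. There are $L=O(\sqrt d\ln(1/\epsilon))$ buckets. Within bucket $k$, the values $g(a_\tau)$ lie in an interval of length $\kappa w_k$.

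Join two tournaments $\tau,\tau'$ of bucket $k$ by an edge if
$$|m_\tau(a_{\tau'})-g(a_{\tau'})|\le\kappa w_k\quad\text{and}\quad|m_{\tau'}(a_\tau)-g(a_\tau)|\le\kappa w_k.$$
There are no loops, since $u>\kappa w_k$.

Suppose there is a clique of size $d$, with functions $m_j$ and actions $a_j$. For fixed $j$, the values $m_j(a_i)$ with $i\ne j$ lie in an interval of length $3\kappa w_k$, and they are at most $g(a_j)+2\kappa w_k$. On the other hand, $m_j(a_j)\ge g(a_j)+2w_k/5$. So the actions are distinct, and
$$\mathrm{sp}\big(m_j,a_j,\{a_1,\dots,a_d\}\big)\ge\Big(\frac25-5\sqrt d\,\kappa\Big)w_k\ge\frac\Delta4\ge2\epsilon.$$
This contradicts Lemma 3.

Thus two independent draws from the bucket are non-adjacent with probability at least $1/d$. By symmetry, the first of the two edge conditions fails with probability at least $1/(2d)$. Let $\pi_k$ be the probability of bucket $k$. By Cauchy–Schwarz,
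$$V\ge\sum_k\pi_k^2\,\frac{\kappa^2\Delta^2}{2d}\ge\frac{(\pi/4)^2\kappa^2\Delta^2}{2dL}.$$
This proves (2). ∎

### A.4 Proof of Proposition 5

If $4\sqrt{H/(\Gamma n)}>1$, the claimed bound exceeds $n$. So assume $\lambda=4\sqrt{H/(\Gamma n)}\le1$.

Consider one round, and condition on everything that precedes its action. Inner products are in $L^2(p)$. The minimum in step 2 exists by compactness. We have $|y_\tau|\le3$ and
$$\mathbb E\,y_\tau=2\langle m_\tau-g,\,f^*-m_\tau\rangle+\lambda u_\tau(m_\tau).\tag{3}$$

*A correct order gains weight.* Suppose $q(\tau)>0$ and $f^*$ obeys $\tau$, so that $f^*|_C\in K_\tau$. Move $m_\tau$ toward $f^*$ and differentiate the objective in step 2. The contribution through $g$ vanishes, because $\sum_\sigma q(\sigma)(m_\sigma-g)=0$. Optimality therefore gives
$$2\langle m_\tau-g,\,f^*-m_\tau\rangle\ge\lambda\big(u_\tau(f^*)-u_\tau(m_\tau)\big).$$
Combining this with (3) and (1),
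$$\mathbb E\,y_\tau\ge\lambda u_\tau(f^*)\ge\lambda\Big(\max_Cf^*-\mathbb E_pf^*-2\delta\Big).\tag{4}$$
If $f^*$ disobeys $\tau$, the outer inequality in (4) still holds after subtracting 4 from its right side.

*The total weight grows slowly.* Let $G=\sum_\tau q(\tau)u_\tau(m_\tau)$ and $V=\sum_\tau q(\tau)\|m_\tau-g\|^2$. These are the two quantities in Lemma 4, so $G\le8\epsilon+\sqrt{\Gamma V}$. From (3) and the definition of $y_\tau$,
$$\mathbb E\sum_\tau q(\tau)y_\tau=\lambda G-2V,\qquad\mathbb E\sum_\tau q(\tau)y_\tau^2\le8V+2\lambda^2.$$
Now use $e^x\le1+x+x^2$ for $|x|\le1$, together with $\lambda\sqrt{\Gamma V}-V\le\lambda^2\Gamma/4$ and $\Gamma\ge1$:
$$\mathbb E\sum_\tau q(\tau)e^{y_\tau/8}\le1+\frac{\lambda G-V+\lambda^2/4}{8}\le\exp\Big(\epsilon\lambda+\frac{\lambda^2\Gamma}{16}\Big).$$

*Combining the two.* The expected total weight after $n$ rounds is at most $|\mathcal E|\exp(n\epsilon\lambda+n\lambda^2\Gamma/16)$. The weight of $e^*$ is at most the total. Writing $y_t^*$ for its score in round $t$, Jensen's inequality gives
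$$\mathbb E\sum_ty_t^*\le8\ln|\mathcal E|+8\epsilon\lambda n+\lambda^2\Gamma n/2.$$
The announcement of $e^*$ is determined before each action, so (4) applies to it round by round. The regret relative to the shortlists is therefore at most
$$(8\epsilon+2\delta)n+\frac{8\ln|\mathcal E|+4M}{\lambda}+\frac{\lambda\Gamma n}{2}\le9\epsilon n+4\sqrt{\Gamma nH}.$$
Shortlisting adds at most $(\epsilon+1/T)n$. ∎

### A.5 Proof of Theorem 6

All answers in this proof are at scale $\delta$. List the pairs in each shortlist in a fixed order, and regard each pair as a comparison of two singletons. There are at most $N^2$ pairs per round, and $\ln(TN)=O(\Lambda)$ by Lemma 2.

Predictions on these comparisons define a tournament. If no prediction contradicts an answer of $f^*$, then $f^*$ obeys that tournament. An expert whose predictions form an infeasible tournament announces a default feasible one.

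**Adversarial menus.** For $\mathcal G\subseteq\mathcal F$, let $\ell_{\mathcal G}$ be its comparison-tree dimension at scale $\delta$, with $\ell_\emptyset=-1$. Given a comparison, let $\mathcal G^y$ be the functions in $\mathcal G$ that answer $y$. If $\mathcal G$ is nonempty, then $\ell_{\mathcal G^{1-y}}<\ell_{\mathcal G}$ for some $y$. Otherwise the two trees could be joined under this comparison to form a deeper one.

Create an expert for each set $J$ of at most $\ell(\delta)$ positions in the stream of at most $TN^2$ comparisons. The expert starts with $\mathcal G=\mathcal F$, and at each position it computes such a $y$.

- At a position outside $J$, it predicts $y$.
- At a position in $J$, it predicts $1-y$ and replaces $\mathcal G$ by $\mathcal G^{1-y}$.

If $\mathcal G$ becomes empty, it predicts arbitrarily.

Build $J^*$ sequentially, adding a position exactly when $f^*$ answers $1-y$ there. The target always remains in $\mathcal G$, and each added position lowers $\ell_{\mathcal G}$. Hence $|J^*|\le\ell(\delta)$. This expert never contradicts $f^*$, and its announcement in round $t$ depends only on $f^*$ and $C_1,\dots,C_t$.

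Proposition 5, with $M=0$ and $|\mathcal E|\le(TN^2+1)^{\ell(\delta)}$, gives the first bound.

**I.i.d. menus.** We first recall a compression argument [1, 18]. Let $k_0=6(1+v(\delta))$. On any $k_0+1$ comparisons, the functions that answer all of them form a binary class of VC dimension at most $v(\delta)$. For every target in this class, the one-inclusion predictor [13] errs on at most $2v(\delta)$ of the $k_0+1$ leave-one-out problems.

Let $S$ be a finite nonempty set of comparisons that $f^*$ answers. By exchangeability, under any distribution on $S$, training on $k_0$ random examples gives expected error at most $1/3$. By the minimax theorem, a single distribution over training tuples gives error probability at most $1/3$ at every point of $S$. By Hoeffding's inequality and a union bound, some majority vote of $O(\log(2|S|))$ such predictors is correct on all of $S$.

Play arbitrarily in round 1. For $n=1,2,4,\dots$, restart Algorithm 1 on rounds $n+1,\dots,\min\{2n,T\}$. Let $S$ be the set of pairs in $C_1,\dots,C_n$ that $f^*$ answers. The majority vote above is described by a list of at most $k=O(k_0\Lambda)$ triples of the form (round, position of a pair, label). If $S$ is empty, use the empty list.

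Take all such lists as experts, giving empty or invalid lists a fixed default predictor. Then $|\mathcal E|\le(2nN^2+1)^k$. Choose an expert $e^*$ that is correct on $S$. This choice is made before the epoch begins.

Define the *risk* of a predictor as the probability that it contradicts $f^*$ somewhere on a fresh shortlist. The shortlists are i.i.d., and a fixed list refers to at most $k$ of them. So the probability that a fixed list has risk above $x$ and is correct on all the other shortlists is at most $e^{-x(n-k)}$. For $n\ge2k$, a union bound and integration over $x$ show that the expected risk of $e^*$ is at most $2(1+\ln|\mathcal E|)/n$. Thus, for every $n$,
$$M\le2k+2(1+\ln|\mathcal E|).$$
Proposition 5 applies with $H=O((1+v(\delta))\Lambda^2)$. The square roots of the epoch lengths sum to $O(\sqrt T)$, which gives the second bound. ∎

## B Missing proofs of Section 4

We prove Theorem 7. All rewards are Bernoulli. Each argument averages over targets, so we may fix the learner's random seed.

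**Part 1.** Take a spike witness $B$, and let $k=\lfloor\sqrt{|B|}\rfloor$. Since rewards lie in $[0,1]$, each $f_a$ varies by at most $1/k$ on $B\setminus a$. Split $[0,1]$ into $k$ equal intervals. One of them, with left endpoint $c$, contains at least $k$ of the numbers $\min_{B\setminus a}f_a$.

Let $B'$ consist of $k$ corresponding actions. For distinct $a,b\in B'$,
$$c\le f_a(b)\le c+2/k\quad\text{and}\quad f_a(a)\ge f_a(b)+\epsilon.$$
Offer $B'$ in every round, with target $f_a$ for a uniform $a\in B'$. Couple the interaction with a reference run in which every reward has mean $c$.

The reference run plays $a$ with probability at most $T/k$. Until $a$ is played, the two runs separate with probability at most $2/k$ per round. So when $T\le k/8$, the learner never plays $a$ with probability at least $5/8$. On that event its regret is at least $\epsilon T$.

For the other two parts, offer the union of the two sides of a comparison as the menu. The side containing the learner's action is a guess of the answer, and a wrong guess costs at least $\epsilon$. Suppose that the answers have average entropy at least half a bit, conditional on the learner's information. By Fano's inequality and concavity, the average error probability has binary entropy at least $1/2$, so it exceeds $1/10$. It remains to establish this entropy bound in each case.

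**Part 2.** Take $2T$ shattered comparisons, and let the target realize a uniform pattern $\sigma\in\{0,1\}^{2T}$. In each round, offer an independent uniform comparison and reveal its index.

Only the rewards carry information about $\sigma$, so the history carries at most $T$ bits. The coordinates of $\sigma$ are independent. Hence the history carries at most half a bit about a uniformly chosen coordinate.

**Part 3.** Take a comparison tree of depth $2T$, and let the target realize a uniform path $\sigma\in\{0,1\}^{2T}$. Independently draw uniform $k_t\in\{2t-1,2t\}$, and write $\mathbf k=(k_1,\dots,k_T)$. In round $t$, offer the comparison at the node $\sigma_{<k_t}$.

The learner's guess is a function of $k_{\le t}$, $\sigma_{<k_t}$ and $r_{<t}$. Given the first two, $\sigma_{k_t}$ is uniform. The variables $k_t,\dots,k_T$ are independent of $(\sigma,k_{<t},r_{<t})$, so the chain rule gives
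$$I(\sigma_{k_t};r_{<t}\mid\sigma_{<k_t},k_{\le t})=\tfrac12\,I(\sigma_{2t-1},\sigma_{2t};r_{<t}\mid\sigma_{\le2t-2},\mathbf k).$$
Replacing $r_{<t}$ by $r_{\le T}$ can only increase the right side. After this replacement, the sum over $t$ equals $\frac12I(\sigma;r_{\le T}\mid\mathbf k)$, which is at most $T/2$ bits. ∎

## C Missing proofs of Section 5

We prove Theorem 8.

**Lower bound.** Use the menu $B'$ from Part 1 of Appendix B. A learner with $T$ queries outputs the best action with probability at most $(T+1)/k+2T/k$. Every other action is at least $\epsilon$ worse, so $T+1=\Omega(\sqrt{s(\epsilon)})$.

Next use a witness for $P(\epsilon)$ as the menu, with a uniform target $f_a$. For a fixed seed, a learner who sees $T$ binary rewards has at most $2^T$ possible outputs. Its success probability is at most $2^T/P(\epsilon)$, so $T+1\ge\log_2P(\epsilon)$.

**Upper bound.** We use a leave-one-out argument of the kind used for the star number [11]. Let $d=s(\epsilon)+1$ and $\gamma=\epsilon/(14\sqrt d)$. Draw $N=3(P(\epsilon)+1)^2$ actions from $\mu_B$, and call this set $U$. With probability at least $0.95$, it contains an $\epsilon$-optimal action $a^\circ$.

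Run the following phase $\lceil\log_2(20N)\rceil$ times, stopping if $U$ becomes empty. The parameter $b$ is chosen below.

1. Draw a list $D$ of $b$ independent uniform actions from $U$.
2. Query them to obtain estimates $\hat f$ of $f^*$ with accuracy $\gamma$.
3. Keep $a\in U$ exactly when some $f\in\mathcal F$ has $|f-\hat f|\le\gamma$ on $D$ and $f(a)\ge\max_D\hat f+2\epsilon$.

At the end, output the action with the largest estimate in any phase.

By Hoeffding's inequality, $O(\gamma^{-2}\log(b\log N))$ queries per action make all estimates accurate with probability at least $0.95$. On this event, removing $a^\circ$ implies $f^*(a^\circ)<\max_D\hat f+2\epsilon$, so the output is $(3\epsilon+\gamma)$-optimal. It remains to show that $U$ becomes empty.

Call $a$ *live for $D$* if some $f\in\mathcal F$ satisfies
$$|f-f^*|\le2\gamma\ \text{ on }D\quad\text{and}\quad f(a)\ge\max_Df^*+2\epsilon-\gamma.$$
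With accurate estimates, only live actions are kept. No member of $D$ is live for $D$.

Consider any list $a_0,\dots,a_b$. We count the indices whose action is live for the rest of the list. These actions are distinct. Let $z=\max_if^*(a_i)$, and set aside one index that attains this maximum.

Put $\kappa=1/(2\sqrt d)$ and $w_k=\epsilon(1+\kappa)^k$. Bucket the remaining live indices according to the interval $[w_k,w_{k+1})$ that contains $\epsilon+z-f^*(a_i)$. There are $O(\sqrt d\log(1/\epsilon))$ buckets.

Suppose bucket $k$ contains $d$ indices. Let $D'$ be the set of their actions, and let $f_j$ witness that $a_j$ is live. Then $f_j(a_j)\ge z+2\epsilon-\gamma$. On $D'\setminus a_j$, the values of $f_j$ are at most $z+\epsilon-w_k+2\gamma$, and they vary by at most $\kappa w_k+4\gamma$. Hence
$$\mathrm{sp}(f_j,a_j,D')\ge\epsilon+w_k-3\gamma-\sqrt d\,(\kappa w_k+4\gamma)\ge\epsilon+\frac{w_k}{2}-7\sqrt d\,\gamma\ge\epsilon.$$
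This contradicts $d>s(\epsilon)$. So at most $O(d^{3/2}\log(1/\epsilon))$ indices are live, whatever the value of $b$.

Choose $b$ to be twice this bound. By exchangeability, a uniform action of $U$ is live for $D$ with probability at most $1/2$. Each phase therefore at least halves the expectation of
$$|U|\cdot\mathbf 1[\text{all estimates so far are accurate}].$$
After the last phase, this expectation is at most $0.05$.

The algorithm thus succeeds with probability at least $0.85$. The number of queries is
$$\tilde O\big(b\,\gamma^{-2}\log N\big)=\tilde O\Big(\frac{s(\epsilon)^{5/2}\log(2P(\epsilon))}{\epsilon^2}\Big).\qquad∎$$
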